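# POST-OPTIMALITY FOR OPTIMUM MATCHING FROM APPROXIMATE VERTEX PRICES

Claude

*Autonomous unpublished manuscript*

An algorithm is described which finds an optimum perfect matching in a general graph with integer weights, starting from one estimated dual value per vertex. It needs no matching, no odd sets and no dual feasibility. Its cost is counted in maximum cardinality matching computations, up to logarithmic factors. If the estimates are within Δ of the vertex part of a nested optimal dual solution, Δ + 1 computations suffice. If a solved problem has its weights changed by at most D on edges meeting k vertices, √(kD) computations suffice, where the classical method grows k trees. We also obtain a bound for proving a matching optimal when its best alternating paths are short. Finally, we show that an almost-linear algorithm for small weights, with polynomially sublinear dependence on the largest weight and with the usual dual output, would break the m√n barrier for general integer weights.

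*Key words:* Optimum Matching, Post-Optimality, Warm Start, Scaling, Blossoms.

## 1. Introduction

Let G be a connected simple graph with vertex-set V, having n vertices, m edges and at least one perfect matching. Each edge j has an integer weight c_j of absolute value at most W, where W ≥ 2. We want a perfect matching of largest weight, and we ask how much easier this becomes when something is already known about the answer.

Cunningham and Marsh [4] gave an early result of this kind. If a problem has been solved and the weights are then changed on edges meeting a set U of vertices, growing |U| alternating trees restores optimality. With the data structures of [9] a tree costs O(m + n log n). For later work on sensitivity see [1]. The alternative is to start again, at a cost of O(m√n log(nW)) by the scaling algorithm of Duan, Pettie and Su [7], which improves on Gabow and Tarjan [11]. For sparse general graphs we know of no bound better than the smaller of these two, even when each weight changes by at most 1.

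The same question has been asked about dual solutions predicted from earlier instances [2, 6, 16]. The matching results of those papers concern bipartite graphs, where a dual solution consists of one price per vertex. (The bipartite problem can now be solved from scratch in almost-linear time [3].) In a general graph the dual also has a variable for every odd set, and inherited odd sets are the main difficulty in [7] and [11].

We show that the odd sets can be thrown away. Call one maximum cardinality matching computation on a graph with O(n) vertices and O(m) edges, together with O(m log n) further operations, a *pass*. By the recent preprint [14], a pass takes expected time m^{1+o(1)}; its randomized answer can be checked with one search. For dense graphs see also [13]. Our main result, Theorem (3), has the following consequences.

* If the weights change by at most D on edges meeting U, then O((√(|U|D) + log n) log n) passes restore optimality. For |U| = √n and bounded D this is time m^{1+o(1)}n^{1/4}, where both earlier bounds are about m√n.
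* Prices within Δ of the vertex part of a nested optimal dual solution yield an optimum in O((Δ + log n) log n) passes. Larger errors at a few vertices are also tolerated. The reductions of weighted to cardinality matching in [12, 15] use a number of calls proportional to the largest weight; here the error of the prices takes its place.

The counts of passes do not depend on [14], but the gains in running time do.

The algorithm cuts the graph in two, solves each side with a temporary boundary, and joins the solutions. That device is used by Wu and Zhong [18], and the pieces it produces resemble the shells of [11]. We cut along connected components of threshold graphs. The connection between such components and the blossoms of an exact canonical dual solution is known from Sebő [17] and from Cygan, Gabow and Sankowski [5]. The new step is Lemma (14), which shows that joining is cheap even when the prices are inexact and the components are not blossoms.

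Sections 2 and 3 contain preliminaries, and Sections 4 and 5 the algorithm and its analysis. Section 6 treats post-optimality. Section 7 concerns a question raised in [4], whether it is easier to prove a matching optimal than to find one; our answer is partial. Section 8 gives the conditional result on small weights. We do not obtain an unconditional improvement for solving from scratch, nor a near-linear optimality test for all instances.

## 2. Preliminaries: Dual solutions

For S ⊆ V, let γ(S) be the set of edges inside S and δ(S) the set of edges leaving S. For an odd set S with |S| ≥ 3, put q_S = (|S| − 1)/2. Given numbers Y_S on these sets, write Y[j] = Σ(Y_S : j ∈ γ(S)). For any vector x, x(A) is the sum of its entries over A. Arithmetic operations have unit cost.

A *dual solution* for c is a pair (y, Y) with Y ≥ 0 and

(1) d_j := y_u + y_v + Y[j] − c_j ≥ 0 for every edge j = uv.

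It is *nested* if any two sets with positive Y are disjoint or comparable. Its value is y(V) + Σ q_S Y_S. Edmonds [8] proved that the least value equals the largest weight of a perfect matching, and that a nested solution attains it. A dual solution and a perfect matching M are both optimal exactly when d_j = 0 on M and

(2) |M ∩ γ(S)| = q_S whenever Y_S > 0.

A *reference* is a nested dual solution (y, Y) together with a perfect matching M satisfying (2). We allow d_j > 0 on M. Given a reference, a vector p ∈ ℤ^V and an integer L ≥ 1, call an edge *bad* if it has an end v with |p_v − y_v| > L. Let b(L) be the number of bad edges, and put

e(L) = Σ(min(1, d_j/L) : j ∈ M).

**(3) Theorem.** *There is an algorithm which, given only G, c and p, finds an optimum perfect matching and a nested optimal dual solution. For every reference and every integer L ≥ 1, the number of passes it uses is*

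O((L + e(L) + (b(L) + 1) log n) log n).

The reference is used only in the analysis, through the following lemma. For an edge j = uv put h_j = c_j − y_u − y_v if j ∉ M, and h_j = c_j − y_u − y_v + d_j if j ∈ M. For real t, let G_t be the spanning subgraph formed by the edges with h_j ≥ t. A vertex is a *base at level t* if its edge in M is not in G_t.

**(4) Lemma.** *Each component of G_t contains at most one base at level t.*

*Proof.* We have h_j ≤ Y[j], with equality on M. So there are no bases if t ≤ 0. For t > 0, consider the maximal sets S with Y_S > 0 and Σ(Y_R : R ⊇ S) ≥ t. They are disjoint, and an edge has Y[j] ≥ t exactly when it lies inside one of them. Hence every component of G_t with more than one vertex lies in such a set S. By (2), all vertices of S but one are matched by M inside S, and those edges are in G_t. ∎

## 3. Preliminaries: Two subroutines

We multiply c and p by 4, and do the same to the reference and to L. This leaves b(L) and e(L) unchanged.

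As in [4], a *shrinking family* is a nested family 𝒮 of odd sets in which each member S comes with an odd polygon. The polygon spans the graph obtained from G[S] by shrinking the maximal members properly inside S. For any v ∈ S, the polygons contain a matching that covers S − v and has q_R edges in every member R ⊆ S.

Let X ⊆ V, and let each v ∈ X have a *floor* a_v, which is an even integer or −∞. Assume that some matching of G[X] covers every vertex with floor −∞. A *state* for X consists of a matching N of G[X], a shrinking family 𝒮 in G[X], and vectors z, Z, subject to (5)–(7) below. A vertex v missed by N is *unsettled* if z_v > a_v.

(5) z is integral and z ≥ a; Z is even, non-negative and zero outside 𝒮; and z_u + z_v + Z[j] ≥ c_j for every j = uv in γ(X).

(6) The last inequality is tight on N and on the polygons, and N has q_S edges in each S ∈ 𝒮.

(7) The values z_v of the unsettled vertices have a common parity.

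For every matching N′ of G[X], conditions (5) and (6) give

(8) c(N′) + z(X − V(N′)) ≤ z(X) + Σ q_S Z_S = c(N) + z(X − V(N)).

In particular, when X = V and all floors are −∞, a state with no unsettled vertex solves the problem.

**(9) Search.** To each v with a finite floor, attach a temporary pendant vertex of dual value 0 by an edge of weight a_v. Run one search of Edmonds' weighted algorithm, with the unsettled vertices as roots. Stop when a tight augmenting path joins a root to another exposed vertex, which may be a pendant. Augment, and remove the pendants.

This takes time O(m log n) [9]. It terminates because the middle term of (8) is bounded below, by our assumption on the floors. Since c and Z are even, all vertices in the search forest have z-values of one parity. So the dual changes are integers and the result is again a state.

No vertex becomes unsettled, and at least one ceases to be. If the dual changes total ε, then each vertex that remains unsettled has z_v lowered by exactly ε. No z_v moves by more than ε, and no sum Σ(Z_R : R ⊇ S) falls by more than 2ε.

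**(10) Saturate.** Discard maximal members S of 𝒮 with Z_S = 0 until none is left. Let H be the graph of tight edges with the remaining maximal members shrunk. A node of H is *optional* if it contains a vertex with z_v = a_v, and *required* otherwise. Find a matching of H that covers as many required nodes as possible, including all those that N covers. Extend it through the polygons. In a missed optional node, leave exposed a vertex with z_v = a_v. In a missed required node, leave exposed the same vertex as before.

One cardinality computation suffices for this. Take two copies of H and join the two copies of each optional node. If the best matching of H misses k required nodes, a maximum matching of the doubled graph misses at most 2k nodes. So its restriction to one of the copies misses only k required nodes. Suppose it misses a required node covered by N. The path from that node in its symmetric difference with N ends, by optimality, at a required node missed by N, and we switch along this path.

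Saturate creates no unsettled vertex. Afterwards no tight alternating path in H can reduce the number of missed required nodes, and every maximal member of 𝒮 has positive Z. A Search that follows must therefore make a dual change.

A *phase* is Saturate followed, if an unsettled vertex remains, by Search. We have shown:

(11) A phase costs one pass. It creates no unsettled vertex, removes at least one, and lowers z_v by at least 1 at each that remains.

## 4. The algorithm

Put s_j = c_j − p_u − p_v for j = uv. Run Kruskal's algorithm on the edges in non-increasing order of s. The vertex-sets that occur as components, including the singletons, are the *clusters*; they form a binary tree. For a cluster C ≠ V, let θ_C be the value of s on the edge that merges C with another cluster. Then

(12) C is connected by edges with s_j ≥ θ_C, and s_j ≤ θ_C for every j ∈ δ(C).

A *stub* is a weighted object incident with a single vertex. We replace edges by pairs of stubs. When the procedure below is called on X, every edge of δ(X) has already been replaced, and one of its two stubs lies in X. The floor a_v for X is the largest weight of such a stub at v, or −∞ if there is none. Any perfect matching of G shows that the assumption of Section 3 holds.

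**(13) Solve(X).**

(a) If X = {v}, return the state with z_v = a_v.

(b) Choose a minimal cluster C with |C ∩ X| ≥ |X|/3. *Cut* X by C as follows. Replace each edge j = uv with u ∈ X ∩ C and v ∈ X − C by an *inner stub* at u of weight p_u + θ_C/2 and an *outer stub* at v of weight c_j − p_u − θ_C/2.

(c) Call Solve(X ∩ C) and Solve(X − C), and take the union of the two states.

(d) Restore the edges cut in (b) and the floors for X. Perform phases until no vertex is unsettled, and return the state.

The algorithm is Solve(V).

All stub weights are even, and the two stubs of j have total weight c_j. So the union formed in (c) satisfies (5) on the restored edges. Each exposed vertex has z_v equal to the weight of a stub, so (7) holds, and the union is a state for X. If v is unsettled in it, then z_v is the weight of a stub created in (b). We call that stub the *home stub* of v.

Both parts in (c) have at most 2|X|/3 vertices, so the recursion has depth O(log n). The sets at one depth are disjoint, and one pass performs a phase in all of them. The clusters in (b) are found in time O(n log n) per depth, using the leaf order and lowest common ancestors of the cluster tree.

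## 5. Discussion of the algorithm

Correctness follows from (8) and (11). It remains to bound the number of phases in (13d). Fix a reference and L, and write b = b(L), e = e(L).

**(14) Lemma.** *Let X be a set that is cut by the algorithm, and let k be the number of cuts made on X and its ancestors. Consider a state for X in which every unsettled vertex v has a home stub of weight at least z_v + 34L. Then at most 2e + 4b + 4k(b + 1) vertices are unsettled.*

*Proof.* The proof has four steps.

*Step 1: Paths.* Form N⁺ from N by adding one stub at each exposed vertex v. Use the home stub if v is unsettled, and otherwise a stub of weight a_v belonging to an edge of δ(X). Form M⁺ from M ∩ γ(X) by adding the stubs in X of the edges of M ∩ δ(X). Each edge of M is represented at most once in M⁺, either by itself or by a stub.

Both N⁺ and M⁺ cover every vertex of X exactly once. Their symmetric difference therefore consists of circuits and of disjoint paths with a stub at each end. No home stub is in M⁺, so every unsettled vertex is an end of such a path. We consider only the paths containing a home stub, and show that there are at most e + 2b + 2k(b + 1) of them.

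The *gain* of a path P is the weight of its members in N⁺ less the weight of its members in M⁺. Apply (8) to the matching obtained from N by switching along P. A stub of M⁺ at v weighs at most z_v. A stub of N⁺ at v weighs at least z_v, and a home stub at least z_v + 34L. Hence

(15) gain(P) ≥ 34L.

Let d(P) be the sum of d_j over the edges of M represented by members of M⁺ on P. At most e paths have d(P) > L, and at most 2b paths contain a stub of a bad edge. Discard these paths, and let P be one that remains.

*Step 2: The gain as an integral.* For i = 1, 2, let the stub at end i of P come from the edge j_i and the cut by C_i. Put θ_i = θ_{C_i}, and let u_i be the end of j_i in C_i. Delete the inner stubs of P and replace each outer stub by its edge. This gives a walk P̂ from u_1 to u_2. Its edges are alternately of *type M* and *type N*, according to whether they came from M⁺ or N⁺.

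Give an edge j = uv of type M the *value* h_j, and one of type N the value c_j − y_u − y_v. In both cases an edge of value at least t lies in G_t.

Put ε_i = +1 if stub i is an inner stub of N⁺ or an outer stub of M⁺, and ε_i = −1 otherwise. If P̂ has edges, then ε_i = +1 exactly when its edge at end i is of type M. In all cases the edges of type M outnumber those of type N by (ε_1 + ε_2)/2.

Every vertex v of P is covered once by N⁺ and once by M⁺, so we may subtract y_v from both without changing the gain. Since |p − y| ≤ L at u_1 and u_2, and d(P) ≤ L, this gives

gain(P) ≤ (sum of type N values) − (sum of type M values) + (ε_1θ_1 + ε_2θ_2)/2 + 3L.

Call an edge of P̂ *absent* at level t if its value is less than t. Let μ(t) and ν(t) count the absent edges of types M and N, and put

F(t) = μ(t) − ν(t) − ½ Σ(ε_i : θ_i < t).

Then F vanishes for large |t|, and the last inequality reads

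(16) gain(P) ≤ ∫ F(t) dt + 3L.

*Step 3: A bound on F.* A *point* is a pair (K, t), where K is a component of G_t. We say that P *owns* (K, t) if K has a base at level t whose edge in M is represented by a member of M⁺ on P. By (4), no two paths own the same point.

Write K_t(u) for the component of G_t containing u. The *trail* of end i is

T_i = {(K_t(u_i), t) : t ≤ θ_i − 2L}.

Let Φ(t) be the sum, over the points of the symmetric difference T_1 △ T_2 at level t, of +½ for a point that P owns and −½ for a point that it does not.

Call end i *low* at level t if t ≤ θ_i − 2L, and *high* if t > θ_i + 3L. We claim that

(17) F(t) ≤ Φ(t) whenever each end is either low or high.

First consider a high end with ε_i = −1. The edge j_i is not bad, so (12) gives h_{j_i} ≤ θ_i + 3L if the stub is in M⁺, and gives value at most θ_i + 2L if it is in N⁺. Therefore

(18) at a high end with ε_i = −1, either the end edge of P̂ is an absent edge of type N, or the stub is an inner stub of M⁺ and u_i is a base at level t.

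List the absent edges in their order along P̂. Two consecutive entries cannot both be of type M, since the part of P between them would join two distinct bases in G_t, contrary to (4). In particular μ(t) − ν(t) ≤ 1 for every t.

Suppose that the list is not empty. Put σ_i = +½ if the entry nearest to end i is of type M, and σ_i = −½ otherwise. Then μ(t) − ν(t) ≤ σ_1 + σ_2. If σ_i = +½, the near end of that entry is the base of K_t(u_i), so P owns (K_t(u_i), t).

At a high end with ε_i = −1 we have σ_i = −½. This is immediate in the first case of (18). In the second case P̂ begins with an edge of type N, so σ_i = +½ would give a second base in K_t(u_i). Thus σ_i − ε_i/2 ≤ 0 at every high end, and F(t) is at most the sum of σ_i over the low ends.

This proves (17) unless both ends are low and K_t(u_1) = K_t(u_2). In that case Φ(t) = 0, and we must exclude σ_1 = σ_2 = +½. If this held, the two bases would coincide by (4). The first and last entries would then be the same edge of M, and the two bases would be its two distinct ends, a contradiction.

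Suppose now that the list is empty. Then K_t(u_1) = K_t(u_2), and F(t) = −½ Σ(ε_i : i high). By (18), a high end with ε_i = −1 is an inner stub of M⁺ at the base of this component. There are three cases.

* If both ends are low, then F(t) = Φ(t) = 0.
* If both are high, at most one has ε_i = −1, by (4). So F(t) ≤ 0 = Φ(t).
* If just one is high, then T_1 △ T_2 has one point at level t. Either F(t) = −½, or F(t) = +½ and P owns that point.

This proves (17).

The levels not covered by (17) have total length at most 10L, and on them F ≤ 2 and Φ ≥ −1. So (16) gives gain(P) ≤ ∫ Φ(t) dt + 33L. With (15) we obtain

(19) ∫ Φ(t) dt > 0.

The integral is finite because G_t is connected for small t.

*Step 4: Counting.* An edge that is not bad has h_j ≥ s_j − 2L. By (12), a cluster C therefore meets at most b + 1 components of G_t at the level t = θ_C − 2L. Every stub in X comes from one of k cuts. So at most k(b + 1) distinct trails occur among all the paths.

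Put two points in the same *class* if they lie on the same non-empty set of these trails. If points at levels t ≤ t′ share a trail, then every trail through the second passes through the first. The sets of trails defining the classes are thus nested, and there are fewer than 2k(b + 1) classes.

A class has at most one point at each level, and we measure it by the length of its set of levels. Each set T_1 △ T_2 is a union of classes. By (19), P owns more than half of one of them. No two paths can own more than half of the same class. Hence at most 2k(b + 1) paths remained after Step 1, and the lemma follows. ∎

*Proof of (3).* By (11), after 34L phases in (13d) the hypothesis of (14) holds, with k = O(log n). A further O(e + (b + 1) log n) phases then finish the call. There are O(log n) depths of recursion. ∎

## 6. Post-optimality

Suppose that the problem has been solved for weights c°, and that we have kept only the vertex part y° of a nested optimal dual solution. Let c be the new integer weights.

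**(20) Theorem.** *Suppose we are given y° and numbers r_v ≥ 0 with |c_j − c°_j| ≤ r_u + r_v for every edge j = uv. Then the problem for c can be solved in a number of passes which, for every integer L ≥ 1, is*

O((L + Σ_v min(1, r_v/L) + log n) log n).

*Proof.* Let M and (y°, Y) be optimal for c°. Then (y° + r, Y) and M form a reference for c, with d_j ≤ 2(r_u + r_v) for j = uv in M. Let p be y° + r rounded to integers. Then b(L) = 0 and e(L) ≤ 2 Σ min(1, r_v/L). Apply (3). ∎

If the changes are at most D and are confined to edges meeting U, take r = D on U and r = 0 elsewhere. The choices L = 1 and L = ⌈√(|U|D)⌉ give

O((min(|U|, √(|U|D)) + log n) log n) passes.

More generally, let Γ be the largest weight of a matching under the weights |c_j − c°_j|. Build a matching greedily for these weights, and give both ends of each chosen edge its weight as their r-value. This r satisfies the hypothesis of (20), and r(V) ≤ 2Γ. So O((√Γ + log n) log n) passes suffice. The output is again a nested optimal dual solution, so the procedure can be repeated.

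**(21) Theorem.** *Let y be the vertex part of some nested optimal dual solution for c, and let p ∈ ℤ^V be given. Put Δ = max |p_v − y_v| and η = Σ deg(v)|p_v − y_v|. Then the problem can be solved in*

O((min(Δ, √(η log n)) + log n) log n) *passes.*

*Proof.* With an optimal matching in the reference, e(L) = 0. Also b(L) ≤ η/L, and b(L) = 0 for L ≥ Δ. Apply (3). ∎

## 7. Proving a matching optimal

Let n ≥ 4, and let x be a vertex such that G − x − v has a perfect matching for every v ≠ x. In a bicritical graph any vertex will do. If M is optimal, then an optimal perfect matching of G − x − v can be obtained from M by switching along one alternating path from x to v. Suppose that for every v such a path can be chosen with at most ℓ edges.

**(22) Theorem.** *Under these assumptions, given M and x but not ℓ, a dual solution proving M optimal can be found in O((ℓ + log n) log n log W) passes.*

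This is the analogue of the Bellman–Ford bound for shortest paths with few edges.

*Proof.* By subtracting vertex potentials, arrange that c = 0 on M and |c_j| ≤ 3W. Let g(v) be the optimal weight for G − x − v.

We recall how g is related to the dual (see [10]). From an optimal state, grow one tree as in Phase 1 of [4, Section 7] until x lies in no shrunk set. Delete x, and search from its mate until V − x is a single shrunk set. This happens because every G − x − v has a perfect matching. By (8) we then have z_v = −g(v) − λ for a constant λ. As g = 0 at the mate of x in M, two searches determine g.

Putting z_x = λ gives a nested optimal dual solution, because c_{xv} + g(v) ≤ 0, with equality on M. Raising Z_{V−x} increases λ as much as we like. When Z_{V−x} = 0, a tight edge of the polygon of V − x shows that λ ≤ 3nW. So λ = 3nW is always possible.

Now put cⁱ = ⌊c/2ⁱ⌋, with corresponding function gⁱ. Since cⁱ ≤ c/2ⁱ, with equality on M, the matching M is optimal for every cⁱ. The short paths give

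g/2ⁱ − ℓ ≤ gⁱ ≤ g/2ⁱ.

Hence |gⁱ − 2gⁱ⁺¹| ≤ 2ℓ for all i, and |gⁱ| ≤ 2ℓ once 2ⁱ > 3W. Solve the problems in order of decreasing i, using p_x = 3nW and p_v = −2gⁱ⁺¹(v) − 3nW, with 0 in place of gⁱ⁺¹ the first time. Each time (21) applies with Δ ≤ 2ℓ. ∎

## 8. A reduction to small weights

For matchings that need not be perfect, weights in {1, …, W} can be handled with O(W) cardinality computations [12, 15]. We show that a polynomial improvement of this dependence on W would improve the bound for all integer weights.

Call an optimal solution of that problem *structured* if it is a state with all floors 0 and no unsettled vertex. The blossom algorithm returns such a solution when the weights are even.

**(23) Theorem.** *Suppose that, for some α with 0 < α ≤ 1, a structured optimal solution for positive even weights at most W can be found in time m^{1+o(1)}W^α. Then an optimum perfect matching for arbitrary integer weights can be found in time m^{1+o(1)} n^{α/(1+α)} log W.*

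*Proof.* Solve the problems for ⌊c/2ⁱ⌋ in order of decreasing i, starting from zero weights and doubling the old solution each time. As in (20), with r = 1, each has a reference with b(L) = 0 and e(L) = O(n/L).

We show how to reduce the number of unsettled vertices in (13d) to O(n/L + log n) by one call of the assumed algorithm with weights O(L). The remaining ones are removed by Searches. Taking L of order n^{1/(1+α)} then proves the theorem.

*Raising the floors.* Let z°, Z° belong to the state at the start of (13d), and put R = 34L + 2 and ρ = 2R + 2. Let f_v be the larger of a_v and the greatest even integer not exceeding z°_v − R. Consider the problem of maximizing c(N) + f(X − V(N)).

For the analysis only, run Searches until the dual changes total R or no vertex is unsettled. The resulting state z*, Z* has no unsettled vertex with respect to the floors f.

Do the same with R − 2 in place of R, obtaining floors f′. The state reached is optimal for f′. By (14), it misses k′ = O(n/L + log n) vertices with f′_v > a_v. So the optimum for f is at least the optimum for f′ less 2k′. Since f′ ≥ f, and f′_v = f_v + 2 whenever f_v > a_v, every optimal matching for f misses at most k′ vertices with f_v > a_v.

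It therefore suffices to compute any state with no unsettled vertex for the floors f. Since f is even, it is also a state for the floors a.

*Contraction.* The *depth* of a member S of a shrinking family is the sum of Z over the members containing S. Shrink the maximal members whose depth under Z° is at least 5ρ. Call the vertices of the resulting graph *nodes*. For a node B and an edge j = uv joining nodes B and B′, put

λ_B = max(f_v − z°_v : v ∈ B),  c̄_j = c_j − z°_u − z°_v − λ_B − λ_{B′}.

Then −R − 1 ≤ λ_B ≤ 0 and c̄_j < 6ρ. The weights c̄ are even, since z° has constant parity on each node.

Apply the assumed algorithm to the edges of positive weight, keeping the heaviest of any parallel edges. It gives a structured optimal solution with dual (w, Z̄). The Searches above never expand a node, so z*, Z* induce a second structured optimal solution, with dual (w*, Z*). Here w*_B = z*_v − z°_v − λ_B for v ∈ B.

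Let loss(B) be the decrease of the optimum for c̄ when B is deleted. We need two facts about any structured optimal dual (w, Z̄).

(24) w_B ≤ loss(B) ≤ ρ.

The first inequality is weak duality. For the second, consider the weights c_j − z°_u − z°_v on the contracted graph. They have a structured optimal solution with all node values 0, so some optimal matching for them misses B. Take the path from B in its symmetric difference with a c̄-optimal matching, and switch the latter along it. This does not decrease the first weights, and it uncovers at most two nodes. So it decreases c̄ by at most 2(R + 1) = ρ.

(25) If B and B′ lie in a member of depth greater than ρ, then w_B − w_{B′} = loss(B) − loss(B′).

Indeed, by (24) a best matching missing B is within ρ of the dual value. So it has q_S edges in some member S containing both B and B′. Replace these edges by the polygon matching of S − B′. This shows that loss(B′) ≤ loss(B) + w_{B′} − w_B, and symmetry gives (25).

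*Lifting.* For v ∈ B put z_v = z°_v + λ_B + w_B. Let Z̄⟨B⟩ be the sum of Z̄ over the members containing the node B, and define Z*⟨B⟩ likewise in the contracted graph. Keep Z° on the members properly inside a shrunk node B, and put

Z_B = depth°(B) − 2(λ_B + w_B) − Z̄⟨B⟩,

where depth° is the depth under Z°. This preserves all slacks inside B. In a missed node, expose a vertex attaining λ_B. We obtain the required state, provided that Z_B ≥ 0.

If Z̄⟨B⟩ ≤ 3ρ, this follows from (24) and depth°(B) ≥ 5ρ. Otherwise take an edge j = BB′ of the polygon of the smallest member containing B. Then

c̄_j = w_B + w_{B′} + Z̄⟨B⟩ > 3ρ,

so Z*[j] > ρ by (24). Thus (25) applies to both duals, and w_B − w_{B′} = w*_B − w*_{B′}. It follows that

2w_B + Z̄⟨B⟩ = c̄_j + w*_B − w*_{B′} ≤ 2w*_B + Z*⟨B⟩.

The formula for Z_B, applied to (w*, Z*), gives Z*_B. Hence Z_B ≥ Z*_B ≥ 0. ∎
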